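# Nuclear Norm Matrix Completion with Worst-Case Sampling Stays PosSLP-Hard under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid solvers for nuclear norm penalized least squares (NNLS) first identify the rank of the minimizer and then apply a fast Riemannian method. Identification is finite on nondegenerate problems, and one may hope that measurement noise makes it fast. We show that this hope fails for matrix completion with a worst-case sampling pattern. Our instances have a bounded ground truth of rank at most two and independent unit Gaussian or ±1 noise on every observation. With high probability the minimizer is unique and nondegenerate. Yet finding its rank, or approximating it to relative spectral error 1/5, is as hard as PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit. We also prove an unconditional bound. On these instances, with $m$ rows, the Alternating Direction Method of Multipliers (ADMM), started at zero with any fixed penalty in $[1/m,m]$, needs $2^{2^{\Omega(m)}}$ iterations to identify the rank.

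## Introduction

Matrix completion estimates a low rank matrix $X_G\in\mathbb R^{m\times n}$ from noisy entries on a set $\Omega$. Its standard convex formulation is the NNLS problem

$$\min_X\ F(X)=\tfrac12\|P_\Omega X-b\|_F^2+\lambda\|X\|_*,\qquad b=P_\Omega(X_G+\Xi),\tag{1}$$

where $P_\Omega$ sets the entries outside $\Omega$ to zero and $\Xi$ is noise.

Zhou et al. (2016) solve NNLS in two phases. ADMM finds the rank of a minimizer $X^*$, and a Riemannian method then converges on the manifold of that rank. They prove that the first phase is finite under a nondegeneracy assumption, and they take this to mean that it is cheap. Finite identification is known for several methods (Liang et al. 2015; Lee et al. 2024; Jiang 2026). So is local linear convergence under strict complementarity (Kang, Jiang, and Yang 2026; Ding, Lu, and Yang 2026). These guarantees depend on quantities at the solution, such as its complementarity gap.

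Those quantities can be very bad in the worst case. Exact semidefinite feasibility is PosSLP-hard (Tarasov and Vyalyi 2008). Nearly optimal points can be far from optimal ones (Sturm 2000; Pataki 2026), and positive semidefinite completion can have high singularity degree (Tanigawa 2017). Such examples use exact data, whereas the observations in (1) are noisy. Generic semidefinite programs are nondegenerate (Alizadeh, Haeberly, and Overton 1997), and random perturbations often turn generic properties into polynomial bounds (Spielman and Teng 2004; Bhojanapalli et al. 2018). It is therefore natural to ask whether the noise already present in (1) makes the first phase polynomial.

We show that it does not. From a straight-line program of length at most $s$ we build an instance with $m=\Theta(s)$ rows and $\mathrm{poly}(s)$ columns. Its ground truth has rank at most two and entries in $[-6,6]$. Under unit Gaussian or ±1 noise, the following hold with probability at least $1-2^{-m}$.

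1. The minimizer is unique and nondegenerate. Its rank tells whether the program's output is positive, and so does any approximation with relative spectral error $1/5$.
2. Some matrix at constant relative distance from the minimizer has objective gap at most $2^{-2^s}$.
3. ADMM, started at zero with any fixed penalty in $[1/m,m]$, has the wrong rank at every iteration between $\mathrm{poly}(m)$ and $2^{2^s}$.

The first statement constrains every algorithm. To our knowledge it is the first hardness result for this convex estimator that survives noise in all observations. The hardness results of Peeters (1996) and Hardt et al. (2014) concern the nonconvex rank-constrained problem. Our sampling pattern is designed, and we claim nothing about uniform sampling of incoherent matrices, where the estimator is well behaved (Chen et al. 2020).

The difficulty is to protect a signal of size $2^{-2^s}$ from vastly larger perturbations. We store the computation in the sampling pattern. The pattern forces exact zeros in the dual solution, and these zeros describe incidences between points and lines in a projective plane. Noise moves the configuration by a projective transformation, which leaves the encoded numbers unchanged. Arithmetic by incidences is due to von Staudt and underlies the universality theorem of Mnëv (1988). The use of PosSLP to separate approximate solutions from approximations of exact solutions follows Etessami and Yannakakis (2010).

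All proofs are given in the supplement.

## Preliminaries

### Straight-Line Programs

A straight-line program of length $s$ computes an integer $\nu$ from the constant $1$ by $s$ additions, subtractions and multiplications. PosSLP asks whether $\nu>0$. It captures polynomial time computation with exact unit-cost arithmetic, and the sum of square roots problem reduces to it (Allender et al. 2009). We know of no polynomial time algorithm for it, and Bürgisser and Jindal (2024) give conditional evidence against a randomized one.

### NNLS with Grouped Columns

The *class* of a column is the set $c$ of rows observed in it. Let $b_c$ be the block of $b$ formed by the rows in $c$ and the columns of class $c$, and put $G_c=\lambda^{-2}b_cb_c^T$. For an $m\times m$ matrix $Z\succeq0$ with principal submatrices $Z_c$, define

$$\Phi(Z)=\operatorname{tr}Z+\sum_c\langle G_c,(I+Z_c)^{-1}\rangle .\tag{2}$$

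Let $R(Z)$ be the matrix supported on $\Omega$ with blocks $\lambda^{-1}(I+Z_c)^{-1}b_c$. Put

$$X(Z)=\lambda ZR(Z),\qquad Z(X)=\lambda^{-1}(XX^T)^{1/2}.$$

The next lemma is a form of the variational description of the nuclear norm (Argyriou, Evgeniou, and Pontil 2008).

**Lemma 1** *We have $\nabla\Phi(Z)=I-R(Z)R(Z)^T$ and $b-P_\Omega X(Z)=\lambda R(Z)$. Moreover,*

$$F(X(Z))\le\tfrac{\lambda^2}{2}\Phi(Z),\qquad \tfrac{\lambda^2}{2}\Phi(Z(X))\le F(X).$$

*If $X^*$ minimizes $F$, then $Z^*=Z(X^*)$ minimizes $\Phi$ over $Z\succeq0$, and $X^*=X(Z^*)$.*

Call a pair of distinct rows *hidden* if no column observes both. On a hidden pair $\nabla\Phi$ is exactly zero, whatever the noise is.

### Assumptions

The entries of $\Xi$ are independent, and are either all uniform on $\{-1,1\}$ or all standard Gaussian. A minimizer is *nondegenerate* if $0\in\operatorname{ri}\partial F(X^*)$, which is assumption A.2 of Zhou et al. (2016). Equivalently, exactly $\operatorname{rank}X^*$ singular values of $R(Z^*)$ equal one.

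We use the parameters

$$\eta=m^{-10},\qquad \varepsilon=m^{-A},\qquad \delta=\sqrt\varepsilon .$$

The symbol $O(a)$ hides an absolute constant, and refers to the spectral norm for matrices. The symbol $O^*(a)$ denotes a quantity of norm at most $m^Ca$, where $C$ is absolute and does not depend on $A$. We fix the integer $A$ much larger than the finitely many exponents $C$ that occur. We then assume that $s$ exceeds a suitable absolute constant, so that in particular $2^{-2^s}\le\varepsilon$. When finite input is needed, Gaussian noise may be rounded with error at most $\varepsilon/100$.

## Hard Instances

The construction turns a program into a stable circuit, the circuit into points and lines, and the points and lines into a completion problem.

### Arithmetic Phase

An *averaging circuit* starts from $1$ and uses the gates $(x+y)/2$, $(x-y)/2$ and $xy/2$. Its values lie in $[-1,1]$, where each gate is 1-Lipschitz in the maximum norm. Hence they can be computed to polynomially many binary places in polynomial time.

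**Lemma 2** *From a program of length at most $s$ with output $\nu$, one can build in polynomial time an averaging circuit with $\Theta(s)$ gates and two outputs $u,w\in(0,2^{-2^s}]$ such that*

$$w\le2^{-2^s}u\quad\text{if }\nu>0,\qquad u\le2^{-2^s}w\quad\text{if }\nu\le0 .$$

### Geometric Phase

Represent points and lines of the projective plane by vectors in $\mathbb R^3$, so that incidence is orthogonality. The affine point $(x,y)$ is represented by $(x,y,1)$. Start from the *frame* of four points

$$(1,0,0),\quad(0,1,0),\quad(0,0,1),\quad(1,1,1).$$

Every later object is the join of two distinct earlier points or the meet of two distinct earlier lines. We call these two objects its *parents*.

First construct the $x$-axis as the join of $(1,0,0)$ and the origin. Then construct the $y$-axis, the line $x=1$, the point $(1,0)$, and the points at infinity of slopes $-1$ and $\pm1/2$. These objects are rational, so a fixed number of joins and meets suffices. A number $x$ is stored as the point $(x,0)$. Table 1 lists the operations we need.

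| Operation | Steps |
|---|---|
| From $(x,0)$ to $(0,cx)$, for $c\in\{1,\pm\frac12\}$ | Join with the infinite point of slope $-c$; meet the $y$-axis |
| From $(0,y)$ to the line of slope $y$ through the origin | Join with the horizontal infinite point; meet the line $x=1$; join with the origin |
| From $(0,y)$ to the line of slope $\frac12$ through it | Join with the infinite point of slope $\frac12$ |
| From $(x,0)$ and a nonvertical line $L$ to $(z,0)$, where $(x,z)\in L$ | Join $(x,0)$ with the vertical infinite point; meet $L$; join with the horizontal infinite point; meet the $y$-axis; join with the infinite point of slope $-1$; meet the $x$-axis |

Table 1: Constructions by joins and meets. The parents in each step are distinct for all real inputs.

For the gate $(x\pm y)/2$, take $L$ of slope $1/2$ through $(0,\pm y/2)$. For the gate $xy/2$, take $L$ of slope $y/2$ through the origin.

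Run the circuit of Lemma 2 in this way, with one extra gate, and put

$$x_0=0,\qquad x_1=u,\qquad x_2=(u+w)/2 .$$

Let $p_0$ be the origin and $\ell_0$ the $x$-axis. For $i=1,2$, let $p_i$ be the point storing $x_i$, and construct the line $\ell_i$ of slope $x_i$ through the origin. We call these six objects the *outputs*.

Give each constructed object its own index. There are $m=\Theta(s)$ indices. Let $V\in\mathbb R^{m\times3}$ have the representing vectors $v_j$ as rows, where

$$v_{p_i}=\eta^2(x_i,0,1),\qquad v_{\ell_i}=\eta^2(x_i,-1,0),\tag{3}$$

and all other rows have length $\eta$. Let $\mathcal P$ be the set of unordered pairs formed by an object and one of its parents. Then $VV^T$ vanishes on $\mathcal P$. Note that $\{p_i,\ell_j\}\in\mathcal P$ exactly when $i=0$ or $j=0$.

Write $h(U)$ for $UU^T$ with the entries outside $\mathcal P$ set to zero.

**Lemma 3**

*(a) There is a linear map $W$ of norm $O^*(1)$ such that, for every symmetric $\Theta$ supported on $\mathcal P$, the matrix $VW(\Theta)^T+W(\Theta)V^T$ agrees with $\Theta$ on $\mathcal P$.*

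*(b) If $\tilde V=V+O^*(\delta)$, there is $\hat V=\tilde V+O^*(\|h(\tilde V)\|_F)$ with $h(\hat V)=0$.*

*(c) If $\hat V=V+O^*(\delta)$ and $h(\hat V)=0$, then for $0\le i,j\le2$,*

$$\langle\hat v_{p_i},\hat v_{\ell_j}\rangle=(1+O^*(\delta))\,\eta^4x_ix_j .$$

The error in (c) is relative. This is what protects the doubly exponentially small outputs.

### The Completion Problem

The hidden pairs will be $\mathcal P\cup\mathcal T$, where

$$\mathcal T=\big\{\{p_1,\ell_1\},\{p_1,\ell_2\},\{p_2,\ell_1\}\big\}.$$

The column classes are all singletons and all pairs that are not hidden. Let $J$ be the diagonal matrix with ones at the six outputs and zeros elsewhere. Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}V)^\perp$, and set

$$Z_0=\Pi\big(J+\eta(I-J)\big)\Pi .\tag{4}$$

Let $\Phi_0$ be the function (2) with the target Gram matrices

$$G^0_{\{i\}}=\frac{1+a_i^2}{9},\qquad G^0_{\{i,j\}}=\frac1{9m}\begin{pmatrix}1+m^{-2}&\gamma_{ij}\\ \gamma_{ij}&1+m^{-2}\end{pmatrix}.$$

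We choose $a_i>0$ and $\gamma_{ij}$ so that

$$\nabla\Phi_0(Z_0)=VV^T\quad\text{on the diagonal and on all pairs that are not hidden.}\tag{5}$$

Algorithm 1 produces data whose Gram matrices concentrate around these targets.

**Algorithm 1** Instance of problem (1) for a straight-line program

**Input:** A program of length at most $s$.
**Output:** $\Omega$, $\lambda$ and $X_G$.

1. Build the configuration, and compute $a_i$ and $\gamma_{ij}$ numerically from (5).
2. Set $q=4m^3/\varepsilon^2$ and $\lambda=3\sqrt{mq}$.
3. For each row $i$, create $mq$ columns of class $\{i\}$ with prescribed entry $a_i$.
4. For each pair $\{i,j\}$ that is not hidden, create $q$ columns of that class. Prescribe the entries $\sqrt{m^{-2}+\gamma_{ij}}\,(1,1)$ in half of them and $\sqrt{m^{-2}-\gamma_{ij}}\,(1,-1)$ in the rest.
5. Replace the prescribed entries by rationals, with total error at most $\varepsilon/100$ each.
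6. Complete each column of $X_G$ as an affine function of the row index, constant for singleton classes.

Call $b$ *admissible* if $\|G_c-G_c^0\|_2\le\varepsilon$ for every class $c$.

**Lemma 4** *Algorithm 1 is well defined and runs in polynomial time. The matrix $X_G$ has rank at most two and entries in $[-6,6]$. With probability at least $1-2^{-m}$, the data $b=P_\Omega(X_G+\Xi)$ are admissible and $\lambda\ge2\|P_\Omega\Xi\|_2$.*

Thus the penalty dominates the noise, as statistical theory usually requires. Repeating columns only reduces the effect of noise to the inverse polynomial level $\varepsilon$. The next theorem holds for every perturbation of that size.

**Theorem 5** *For the instance of Algorithm 1 and every admissible $b$, the following hold.*

*(i) Problem (1) has a unique minimizer $X^*$, and it is nondegenerate.*

*(ii) If $\nu>0$, then $\operatorname{rank}X^*=m-4$, and the singular values of $X^*/\lambda$ are entrywise within $1/m$ of $(2,1,1,1,1,0,\dots,0)$.*

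*(iii) If $\nu\le0$, then $\operatorname{rank}X^*=m-5$, and they are within $1/m$ of $(2,2,1,1,0,\dots,0)$.*

*(iv) In both cases there is $\hat X$ with $F(\hat X)-F(X^*)\le2^{-2^s}$ such that the singular values of $\hat X/\lambda$ are within $1/m$ of $(1,1,1,1,1,1,0,\dots,0)$.*

The two cases differ already in their large singular values. Discarding small singular values therefore does not remove the difficulty.

**Corollary 6** *Suppose a randomized polynomial time algorithm has the following property. For every $\Omega$, every $\lambda$, and every $X_G$ of rank at most two with entries in $[-6,6]$, it reads $(\Omega,\lambda,b)$ and returns the rank of a minimizer $X^*$ of (1), with probability at least $2/3$ over the noise and its own randomness. Then $\mathrm{PosSLP}\in\mathrm{BPP}$. The same conclusion holds if it instead returns $X$ with $\|X-X^*\|_2\le\|X^*\|_2/5$.*

## ADMM for NNLS

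Write $f(X)=\frac12\|P_\Omega X-b\|_F^2$ and $g(X)=\lambda\|X\|_*$. For a penalty $\beta>0$, let $Q$ and $P$ be the proximal maps of $f/\beta$ and $g/\beta$. The first phase of Zhou et al. (2016) starts from $Y^{(0)}=\Lambda^{(0)}=0$ and iterates

$$\begin{aligned}X^{(k+1)}&=P(Y^{(k)}-\Lambda^{(k)}/\beta),\\ Y^{(k+1)}&=Q(X^{(k+1)}+\Lambda^{(k)}/\beta),\\ \Lambda^{(k+1)}&=\Lambda^{(k)}-\beta(Y^{(k+1)}-X^{(k+1)}).\end{aligned}\tag{6}$$

For this method the lower bound needs no complexity assumption.

**Theorem 7** *Take the instance of Algorithm 1, any admissible $b$, and any $\beta\in[1/m,m]$. For every $k$ with $m^{3A}<k\le2^{2^s}$, the iterates (6) satisfy*

$$\operatorname{rank}X^{(k)}\ge m-3>\operatorname{rank}X^*,\qquad \|X^{(k)}-X^*\|_2\ge\tfrac13\|X^*\|_2 .$$

A hybrid method that switches at any of these iterations runs its second phase on a manifold that does not contain $X^*$.

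**Remark.** Our minimizers have at most five singular values above $\lambda/m$, but their exact rank is close to $m$. To meet the exact low rank assumption A.1 of Zhou et al. (2016), append unobserved rows until the matrix is $n\times n$. The minimizer and the ADMM iterates are only padded with zeros, so all conclusions persist with $\operatorname{rank}X^*<m\ll n$. Both hypotheses of their identification theorem then hold. We do not claim their restricted strong convexity assumption A.3, which that theorem does not use.

## Conclusion

For worst-case sampling patterns, measurement noise can leave nuclear norm matrix completion with a unique nondegenerate minimizer whose rank and coarse shape are PosSLP-hard to find. On the same instances the finite first phase of the hybrid method is doubly exponentially long. These results concern the minimizer. They do not obstruct approximating the optimal value, and they do not cover uniformly random sampling.

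## Supplement

### Proof of Lemma 1

The first two identities follow by differentiating (2) and by evaluating $X(Z)$ on each block. For $\operatorname{range}X\subseteq\operatorname{range}Z$, put

$$\Psi(X,Z)=f(X)+\tfrac12\operatorname{tr}(X^TZ^\dagger X)+\tfrac{\lambda^2}2\operatorname{tr}Z .$$

The factorization $X=Z^{1/2}\cdot(Z^\dagger)^{1/2}X$ gives $\Psi(X,Z)\ge F(X)$, with equality at $Z=Z(X)$. For fixed $Z$, the function $\Psi$ is strictly convex in $X$. Its stationarity condition is $X=Z(b-P_\Omega X)$. The solution is $X(Z)$, where the value is $\lambda^2\Phi(Z)/2$. The remaining claims follow by minimizing $\Psi$ in the two possible orders. ∎

### Proof of Lemma 2

We first allow division and use a scaled Newton iteration for the sign function (compare Byers and Xu 2008). Let $\kappa_j=2^{2^j}$. Since $|\nu|\le\kappa_s$, the number $x=2\nu-1$ satisfies $1\le|x|\le\kappa_{s+2}$. It is positive exactly when $\nu>0$.

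If $|x|\in[\kappa_j^{-1},\kappa_j]$, then $|x+1/x|/2\in[1,\kappa_j]$. So the update

$$x\leftarrow\frac{x+1/x}{2\kappa_{j-1}}$$

preserves the sign and gives $|x|\in[\kappa_{j-1}^{-1},\kappa_{j-1}]$. After $s+2$ updates, $|x|\in[1/2,2]$. The positive number

$$y=\frac{(x-1)^2+1}{(x+1)^2+1}$$

is then at most $1/2$ if $\nu>0$, and at least $2$ otherwise. Square it $s$ times. The whole computation, including the constants $\kappa_j$, has $\Theta(s)$ operations.

Now represent every value by a numerator and a nonzero denominator. For the pairs $(a,b)$ and $(c,d)$, use $((ad\pm bc)/4,\ bd/4)$ for sums and differences, and $(ac/2,\ bd/2)$ for products. Reciprocals swap the two entries. Each rule takes a bounded number of averaging gates.

The last operation is a squaring, so the final numerator and denominator are positive. Multiply both by a common factor in $(0,2^{-2^s}]$, obtained by iterating $z\mapsto z^2/2$ from $1$. Call the results $w$ and $u$, respectively. ∎

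### Proof of Lemma 3

(a) Normalizing the rows of $V$ changes the bounds by a factor $O^*(1)$, so in this part assume that they are unit vectors. Let $\theta=\max|\Theta_{ij}|$. We define the rows $w_j$ of $W(\Theta)$ in order. On the frame put $w_j=0$. Otherwise let $w_j$ be the unique vector orthogonal to $v_j$ such that

$$\langle w_j,v_i\rangle=\Theta_{ij}-\langle v_j,w_i\rangle\quad\text{for both parents } i.\tag{7}$$

This is linear in $\Theta$ and gives the required identity.

The gate inputs range over a compact square. Hence the sine of the angle between two parents is bounded below by an absolute constant, and each step amplifies errors by at most a constant. In particular, $w_j=O(\theta)$ on the fixed objects. It remains to exclude exponential growth along the circuit.

Let $v(x)$ be the unit vector storing a gate output $x$. One of its parents is the $x$-axis, so by (7) its perturbation has a component $O(\theta)$ along the vector of that line. The orthogonal plane is spanned by $v(x)$ and $v'(x)$. The perturbation therefore has the form $\xi_xv'(x)+O(\theta)$. For the input $1$ take $\xi=0$.

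Consider a gate $z=\varphi(x,y)$. By linearity, the perturbations inside it consist of a part caused by $\xi_xv'(x)$ and $\xi_yv'(y)$, and a remainder $O(\theta)$. The first part is the derivative of the exact construction in the direction $(\xi_x,\xi_y)$, because that derivative solves (7) with $\Theta=0$. Consequently

$$\xi_z=\varphi_x\xi_x+\varphi_y\xi_y+O(\theta).$$

Since $|\varphi_x|+|\varphi_y|\le1$, every $\xi$ is $O(m\theta)$, and so is every $w_j$.

(b) By (a), the map $\Theta\mapsto\Theta-h(\tilde V+W(\Theta))$ has derivative of norm $O^*(\delta+\|\Theta\|_F)$. Also $h(\tilde V)=O^*(\delta)$. The map is therefore a $1/2$-contraction of the ball $\|\Theta\|_F\le2\|h(\tilde V)\|_F$ into itself. Its fixed point gives $\hat V=\tilde V+W(\Theta)$.

(c) There is a matrix $H=I+O^*(\delta)$ that maps the four frame vectors of $V$ to multiples of those of $\hat V$. Each later vector is determined up to scale by orthogonality to its two independent parents. By induction, $\hat v_j=c_jHv_j$ for points and $\hat v_j=c_jH^{-T}v_j$ for lines. Closeness of $\hat V$ to $V$ gives $c_j=1+O^*(\delta)$. The matrix $H$ cancels in the inner product of a point and a line, and (3) finishes the proof. ∎

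### Proof of Lemma 4

Three independent frame vectors have length $\eta$, so $(V^TV)^{-1}=O(\eta^{-2})$. The output rows have length $O(\eta^2)$. Thus $(I-\Pi)J=O(\eta)$, and (4) gives

$$Z_0=J+O(\eta),\qquad Z_0\succeq\eta\Pi,\qquad Z_0V=0 .\tag{8}$$

Put $T_c=(I+(Z_0)_c)^{-1}G_c^0(I+(Z_0)_c)^{-1}$. Then $\nabla\Phi_0(Z_0)=I-\sum_cT_c$, with each block placed in the rows and columns $c$. For a pair $c=\{i,j\}$, the off-diagonal entry of $9mT_c$ is an affine function of $\gamma_{ij}$. By (8), its slope is at least $1/5$ and its constant term is $O(\eta)$. The entries of $VV^T$ are $O(\eta^2)$, so (5) determines $\gamma_{ij}=O(\eta)$. In particular, the square roots in Algorithm 1 are real.

The pair classes contribute between $0$ and $1/9+o(1)$ to each diagonal entry of $\sum_cT_c$. So (5) requires $T_{\{i\}}\in[8/9-o(1),1]$. The equation

$$1+a_i^2=9\,(1+(Z_0)_{ii})^2\,T_{\{i\}}$$

then gives $2<a_i<5.95$.

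All prescribed entries depend on the gate values with Lipschitz constant $O^*(1)$, so they can be approximated in polynomial time. The number of columns is $O(m^2q)$, which is polynomial in $s$. Every column is affine in the row index, so $\operatorname{rank}X_G\le2$. A column of a pair class has slope at most $(2+o(1))/m$, and hence entries in $[-3,3]$.

Before rounding, $\mathbb E\,G_c=G_c^0$. Each entry of $G_c$ is an average of at least $q$ independent variables with bounded subexponential norm. The same is true of the empirical second moments of the noise in each class. By Bernstein's inequality, all these quantities are within $\varepsilon/4$ of their means, except with probability $O(m^2)e^{-\Omega(q\varepsilon^2)}\le2^{-m}$. Rounding changes each entry by less than $\varepsilon/4$, so $b$ is admissible.

On the same event, $(P_\Omega\Xi)(P_\Omega\Xi)^T$ has diagonal entries at most $2mq(1+\varepsilon)$ and off-diagonal entries at most $\varepsilon q$ in absolute value. Its norm is below $9mq/4=\lambda^2/4$. ∎

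### Nearly Optimal Points

From now on $b$ is admissible. With $e_j$ the coordinate vectors of $\mathbb R^m$, put

$$f_1=\frac{e_{p_1}-e_{p_0}}{\sqrt2},\qquad f_2=\frac{2e_{p_2}-e_{p_1}-e_{p_0}}{\sqrt6}.$$

Define $g_1,g_2$ in the same way from $\ell_0,\ell_1,\ell_2$. The matrix $E=[f_1,f_2,g_1,g_2]$ has orthonormal columns. By (3), $E^TV=O(\eta^2\varepsilon)$, so $\Pi E=E+O(\varepsilon)$. Since $JE=E$ and $J\succeq EE^T$, we obtain

$$Z_0E=E+O(\varepsilon),\qquad Z_0\succeq EE^T-O(\varepsilon)I .\tag{9}$$

For a $2\times2$ matrix $B$ with $B_{22}=0$, let

$$\mathcal N(B)=\sum_{i,j}B_{ij}(f_ig_j^T+g_jf_i^T).$$

We use three elementary facts.

- The matrix $\mathcal N(B)$ is supported on hidden pairs.
- Its three entries on $\mathcal T$ determine $B$ through a fixed invertible triangular system.
- The eigenvalues of $J+\mathcal N(B)$ are $1\pm\sigma_1(B)$, $1\pm\sigma_2(B)$, $1$, $1$, and $m-6$ zeros.

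**Lemma 8** *Let $Z\succeq0$ and $\Phi(Z)\le\Phi(Z_0)+\varepsilon$. Choose $B$ so that $\mathcal N(B)$ agrees with $Z-Z_0$ on $\mathcal T$. Then*

$$Z=Z_0+\mathcal N(B)+O^*(\delta),\qquad \nabla\Phi(Z)=VV^T+O^*(\delta).$$

*Proof.* We have $\operatorname{tr}Z\le\Phi(Z)=O^*(1)$, and $\Phi-\Phi_0=O^*(\varepsilon)$ on the whole cone. Let $D=Z-Z_0$, and let $D_{\rm obs}$ be $D$ with its hidden entries set to zero.

With $M_c=(I+Z_c)^{-1}$, the second derivative of $\langle G_c^0,M_c\rangle$ in the direction $D_c$ is

$$2\operatorname{tr}(G_c^0M_cD_cM_cD_cM_c)\ge2\lambda_{\min}(G_c^0)\,\lambda_{\min}(M_c)^3\,\|D_c\|_F^2 .$$

Here $\lambda_{\min}(G_c^0)\ge1/(10m)$. The same bound applies along the segment from $Z_0$ to $Z$, where the trace is $O^*(1)$. By (3) and (5), $\nabla\Phi_0(Z_0)=VV^T+O(\varepsilon)$. Taylor's formula therefore gives

$$\operatorname{tr}(V^TZV)+m^{-C}\|D_{\rm obs}\|_F^2\le O^*(\varepsilon).$$

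Hence $D_{\rm obs}=O^*(\delta)$ and $DV=ZV=O^*(\delta)$. The claim on the gradient follows, because $\nabla\Phi$ is an $O^*(1)$-Lipschitz function of the blocks $Z_c$ and $G_c$.

Put $D'=D-\mathcal N(B)$. Then $D'V=O^*(\delta)$, and $D'$ is $O^*(\delta)$ outside $\mathcal P$. Let $\Theta$ be its part on $\mathcal P$. By Lemma 3(a),

$$\|\Theta\|_F^2+O^*(\delta)\|\Theta\|_F=\langle D',VW(\Theta)^T+W(\Theta)V^T\rangle=2\langle D'V,W(\Theta)\rangle=O^*(\delta)\|\Theta\|_F .$$

Thus $\Theta=O^*(\delta)$. ∎

Lemma 8 leaves three parameters undetermined. They are decided at a much smaller scale. Define

$$t=\frac{\eta^4u^2}{2},\quad B^*=\begin{pmatrix}1&0\\0&0\end{pmatrix}\ \text{ if }\nu>0;\qquad t=\frac{\eta^4uw}{\sqrt{12}},\quad B^*=\begin{pmatrix}0&1\\1&0\end{pmatrix}\ \text{ if }\nu\le0 .$$

In both cases $0<t\le2^{-2^{s+1}}$.

**Lemma 9** *Let $S\succeq0$ vanish on $\mathcal P$ and satisfy $S=VV^T+O^*(\delta)$. Let $\Delta\succeq0$ be $S$ minus its best rank three approximation, and let $\tau=\operatorname{tr}\Delta$. Then $\Delta V=O^*(\delta\tau)$, and for $(i,j)\ne(2,2)$,*

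$$f_i^T(S-\Delta)g_j=tB^*_{ij}+O^*(\delta)(t+\tau).$$

*Proof.* Weyl's inequality gives $\tau=O^*(\delta)$. So $S'=S-\Delta$ has rank three and equals $VV^T+O^*(\delta)$. The matrix

$$\tilde V=S'(V^\dagger)^T\big(V^\dagger S'(V^\dagger)^T\big)^{-1/2}$$

satisfies $\tilde V\tilde V^T=S'$ and $\tilde V=V+O^*(\delta)$. Since $\Delta\tilde V=0$, the first claim follows.

On $\mathcal P$ we have $\tilde V\tilde V^T=-\Delta$. Lemma 3(b) gives $\hat V=\tilde V+O^*(\tau)$ with $h(\hat V)=0$. Both $E^T\tilde V$ and $E^T\hat V$ are $O^*(\delta)$. Therefore

$$f_i^T\tilde V\tilde V^Tg_j=f_i^T\hat V\hat V^Tg_j+O^*(\delta\tau).$$

Evaluate the right side with Lemma 3(c). For $(i,j)\ne(2,2)$, only the products $\eta^4x_1^2$ and $\eta^4x_1x_2$ occur, and both are $O(t)$. Dropping the factors $1+O^*(\delta)$ thus costs $O^*(\delta t)$. What remains is $\eta^4u^2/2$ for $(1,1)$, and $\eta^4uw/\sqrt{12}$ for $(1,2)$ and $(2,1)$. By Lemma 2 these values equal $tB^*_{ij}+O(\varepsilon t)$. ∎

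### Proof of Theorem 5

*Location of a minimizer.* Let $Z$ be any minimizer of $\Phi$, and put $S=\nabla\Phi(Z)$. Then $S\succeq0$, $ZS=0$, and $S$ vanishes on hidden pairs. Take $B$ from Lemma 8, and take $\Delta,\tau$ from Lemma 9. By (9),

$$0\preceq E^TZE=\begin{pmatrix}I&B\\B^T&I\end{pmatrix}+O^*(\delta),$$

so $\|B\|_2\le1+O^*(\delta)$.

Define $\Gamma_{ij}=-f_i^T\Delta g_j$. For $(i,j)\ne(2,2)$ we have $f_i^TSg_j=0$, so Lemma 9 gives

$$\Gamma_{ij}=tB^*_{ij}+O^*(\delta)(t+\tau).\tag{10}$$

The range of $\Delta$ lies in that of $S$, so $\langle Z,\Delta\rangle=0$. By Lemma 8 this reads

$$\langle Z_0,\Delta\rangle=2\langle B,\Gamma\rangle+O^*(\delta\tau).\tag{11}$$

By (8) and $\Delta V=O^*(\delta\tau)$, the left side is at least $\eta\tau-O^*(\delta\tau)$. By (10) and $B_{22}=0$, the right side is at most $O(t)+O^*(\delta)(t+\tau)$. Hence $\tau=O^*(t)$. The error in (10) is therefore $O^*(\delta t)$, and $\Gamma_{22}=O^*(t)$.

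Both $E^T\Delta E$ and $\left(\begin{smallmatrix}I&B^*\\B^{*T}&I\end{smallmatrix}\right)$ are positive semidefinite. Their inner product is nonnegative, which means $\operatorname{tr}(E^T\Delta E)\ge2\langle B^*,\Gamma\rangle$. Combining this with (9), (10) and (11), and dividing by $2t$, gives

$$\langle B,B^*\rangle\ge\langle B^*,B^*\rangle-O^*(\delta).$$

All entries of $B$ are at most $1+O^*(\delta)$. So $B_{ij}=1+O^*(\delta)$ wherever $B^*_{ij}=1$. Each remaining position other than $(2,2)$ shares a row or column with such an entry, and the bound on $\|B\|_2$ makes it $O^*(\sqrt\delta)$. We conclude that

$$Z=Z_0+\mathcal N(B^*)+O^*(\sqrt\delta).\tag{12}$$

*Rank.* Let $\rho=\operatorname{rank}B^*$. The matrix $Z_0$ has $m-3$ eigenvalues at least $\eta$, and $\mathcal N(B^*)$ has $\rho$ negative eigenvalues. By (12) and Weyl's inequalities, $\operatorname{rank}Z\ge m-3-\rho$.

If $\nu>0$, then $\Gamma_{11}\ne0$. If $\nu\le0$, then $\det\Gamma=-t^2(1+O^*(\delta))\ne0$. In both cases $\operatorname{rank}\Delta\ge\rho$, so $\operatorname{rank}S\ge3+\rho$. Since $ZS=0$, both bounds are equalities:

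$$\operatorname{rank}Z=m-3-\rho=m-\operatorname{rank}S .\tag{13}$$

*Uniqueness.* The function $\Phi$ is strictly convex in the entries that are not hidden. All minimizers therefore share those entries, and share $S$. Suppose there were two. Every positive semidefinite matrix on the line through them would be a minimizer. The direction of this line has zero diagonal, so the line leaves the cone. Every matrix on it annihilates the range of $S$, so at an exit point the rank is less than $m-\operatorname{rank}S$. This contradicts (13).

By Lemma 1, $X^*$ is unique, and the singular values of $X^*/\lambda$ are the eigenvalues of $Z=Z^*$. Since $S=I-R(Z^*)R(Z^*)^T$, equation (13) is nondegeneracy. By (8) and (12), $Z^*=J+\mathcal N(B^*)+O(\eta)$. This proves (i), (ii) and (iii).

*A distant nearly optimal point.* Let $\hat Z$ minimize $\Phi$ over the positive semidefinite matrices that agree with $Z_0$ on $\mathcal T$. Lemma 8 applies with $B=0$. So $\hat Z=Z_0+O^*(\delta)$ and $\operatorname{rank}\hat Z\ge m-3$.

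The point $Z_0+I$ is strictly feasible. Hence there is a symmetric multiplier $M$, supported on $\mathcal T$, with

$$\hat S=\nabla\Phi(\hat Z)+M\succeq0,\qquad \hat Z\hat S=0 .$$

We have $\hat ZM=-\hat Z\nabla\Phi(\hat Z)=O^*(\delta)$. As $JM=M$ and $\hat Z=J+O(\eta)$, it follows that $M=O^*(\delta)$.

Thus Lemma 9 applies to $\hat S$, and here $\Delta=0$ because $\operatorname{rank}\hat S\le3$. It gives $f_i^TMg_j=f_i^T\hat Sg_j=O(t)$ for $(i,j)\ne(2,2)$. These three numbers determine $M$ through a fixed invertible system, so $M=O(t)$. By convexity,

$$\Phi(\hat Z)-\Phi(Z^*)\le\langle\hat S-M,\hat Z-Z^*\rangle\le-\langle M,\hat Z-Z^*\rangle=O(t).$$

For $\hat X=X(\hat Z)$, Lemma 1 now yields

$$F(\hat X)-F(X^*)=O(\lambda^2t),\tag{14}$$

which is at most $2^{-2^s}$. Finally, $\hat X/\lambda=\hat ZR(\hat Z)$, where $\hat Z=J+O(\eta)$ and $R(\hat Z)R(\hat Z)^T=I+O(\eta)$. Its singular values are within $O(\eta)$ of those of $J$, which proves (iv). ∎

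### Proof of Corollary 6

Run Algorithm 1, sample the noise, and call the assumed algorithm. With probability at least $2/3-2^{-m}$, the data are admissible and the answer is correct. By Theorem 5, a rank answer equals $m-4$ exactly when $\nu>0$. A matrix answer has spectral error at most $0.41\lambda$. Its second singular value is then below $1.45\lambda$ if $\nu>0$ and above $1.55\lambda$ otherwise. Independent repetitions and a majority vote reduce the error probability. ∎

### Proof of Theorem 7

Dividing $b$, $\lambda$ and the iterates by $\lambda$, we may assume $\lambda=1$. Write $R^*=R(Z^*)=-\nabla f(X^*)$, so that $R^*\in\partial g(X^*)$.

*A drift inequality.* Put $U^{(k)}=X^{(k)}+\Lambda^{(k-1)}/\beta$. Then (6) takes the Douglas–Rachford form (Eckstein and Bertsekas 1992), with $U^{(1)}=0$ and

$$Y^{(k)}=Q(U^{(k)}),\qquad X^{(k+1)}=P(2Y^{(k)}-U^{(k)}),\qquad U^{(k+1)}=U^{(k)}+X^{(k+1)}-Y^{(k)} .$$

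The update map is $\frac12(I+(2P-I)(2Q-I))$. In the Frobenius norm it is nonexpansive in $U$ and 1-Lipschitz in $b$.

For any $\bar X$, put $\bar U=\bar X-R^*/\beta$. We use the following standard inequality (compare He and Yuan 2012):

$$\|U^{(k+1)}-\bar U\|_F^2+\|U^{(k+1)}-U^{(k)}\|_F^2\le\|U^{(k)}-\bar U\|_F^2+\frac2\beta\big(F(\bar X)-F(X^*)\big).\tag{15}$$

To check it, abbreviate $U,U^+,Y,X$ for $U^{(k)},U^{(k+1)},Y^{(k)},X^{(k+1)}$. Let $a=\beta(U-Y)=\nabla f(Y)$ and $d=\beta(2Y-U-X)\in\partial g(X)$. The subgradient inequalities give

$$\begin{aligned}\langle a+R^*,Y-\bar X\rangle&\ge f(X^*)-f(\bar X)+\langle R^*,X^*-\bar X\rangle,\\ \langle d-R^*,X-\bar X\rangle&\ge g(X^*)-g(\bar X)-\langle R^*,X^*-\bar X\rangle .\end{aligned}$$

The left sides sum to $\beta\langle U-U^+,U^+-\bar U\rangle$, and (15) follows.

Take $\bar X=X^*$ in (15). The iterates are then $O^*(1)$. The step lengths are nonincreasing by nonexpansiveness, so they are $O^*(k^{-1/2})$. The subgradient $\nabla f(X)+d\in\partial F(X)$ has norm at most $(1+\beta)\|X-Y\|_F$. Hence

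$$\|X^{(k+1)}-Y^{(k)}\|_F=O^*(k^{-1/2}),\qquad F(X^{(k+1)})-F(X^*)=O^*(k^{-1/2}).\tag{16}$$

*The first $m^2$ iterations.* We compare the run with one on decoupled data. The entries of $I-R^*R^{*T}$ are $O(\eta^2)$. Two rows of $R^*$ overlap in at most one class, and within a pair class each row has squared length $\Theta(1/m)$. Apply Gram–Schmidt, without normalization, to the two rows of each pair block. This changes each block by $O(\sqrt m\,\eta^2)$. Then normalize the full rows. The result $R^\circ$ is supported on $\Omega$, has orthonormal rows, and satisfies

$$\|R^\circ-R^*\|_F=O(m^2\eta^2)\le\eta .$$

Set $b^\circ=(I+J)R^\circ$ and $U^\circ=JR^\circ-R^\circ/\beta$. With $\hat X$ from (14), set $\hat U=\hat X-R^*/\beta$. Lemma 8 gives $Z_c^*=J_c+O(\eta)$ for every class, and $R(\hat Z)=R^*+O^*(\delta)$. Since $b_c=(I+Z_c^*)R_c^*$, we obtain

$$\|b-b^\circ\|_F=O(\sqrt m\,\eta),\qquad \|\hat U-U^\circ\|_F=O(m\eta).$$

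For the data $b^\circ$, the matrix $U^\circ$ is a fixed point. Every iterate from zero is a diagonal matrix times $R^\circ$, and both proximal maps act separately on the diagonal entries. Each scalar update is continuous and piecewise affine, with slopes $1/(1+\beta)$ and $\beta/(1+\beta)$. It is thus a contraction with factor at most $m/(m+1)$. As $\|U^\circ\|_F=O(m^{3/2})$, this comparison run is within $\eta$ of $U^\circ$ at iteration $m^2$. At that time the two runs differ by at most $m^2\|b-b^\circ\|_F$. Therefore

$$\|U^{(m^2)}-\hat U\|_F=O(m^{5/2}\eta)\le m^{-7}.$$

*The remaining iterations.* Sum (15) with $\bar X=\hat X$, and use (14). For $m^2\le k\le2^{2^s}$,

$$\|U^{(k)}-\hat U\|_F^2\le m^{-14}+O(kmt)\le2m^{-14}.$$

Lemma 1 gives $Q(\hat X-R(\hat Z)/\beta)=\hat X$. Nonexpansiveness of $Q$ then yields $Y^{(k)}=\hat X+O(m^{-7})$.

Suppose in addition that $k\ge m^{3A}=\varepsilon^{-3}$. By (16), $X^{(k+1)}=\hat X+O(m^{-7})$, so its largest singular value is $1+O(m^{-7})$. That of $X^*$ is within $1/m$ of $2$. This proves the distance claim.

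Again by (16), the objective gap of $X^{(k+1)}$ is at most $\varepsilon/2$. So Lemmas 1 and 8 apply to $Z=Z(X^{(k+1)})$ and give

$$Z=Z_0+\mathcal N(B)+O^*(\delta).$$

The largest eigenvalue of the right side is $1+\|B\|_2+O(\eta)$, which forces $\|B\|_2\le1/2$. By (8) and (9),

$$Z\succeq Z_0-\tfrac12EE^T-O^*(\delta)I\succeq\tfrac\eta2\Pi-O^*(\delta)I .$$

Hence $\operatorname{rank}X^{(k+1)}=\operatorname{rank}Z\ge m-3$. ∎
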